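\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\relu}{ReLU}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Dc}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distribution-Free Learning and Error Correction in the ReLU Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study data of the form $y=\relu(Ac+b)\in\R^d$, where the weights and biases are Gaussian and unknown, and the latent vectors $c\in\R^k$ are unobserved and \emph{arbitrary}. This covers generators of any depth whose last layer is random. For every fixed $\gamma>0$ and $k+1\le d^{1-\gamma}$, we solve two problems in polynomial time. The first is representation learning. We split any data set into polynomially many groups and recover the latent vectors of each group, up to a well-conditioned linear map, with relative error $\exp(-d^{\gamma/2})$. No incoherence, conditioning or distributional assumption is needed. For bounded latent vectors in general position and a standard Gaussian bias, one linear map suffices, and the weights of all neurons that fire often enough are recovered too.

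The second problem is recovery when the generator is unknown. For every latent distribution, polynomially many clean examples suffice to learn a decoder with the following property. For most fresh signals $y$, it maps $y+e+w$ to a vector within $O(\|w\|_1)+\exp(-d^{\Omega(1)})\|y\|_1$ of $y$ in $\ell_1$ norm. Here the noise $w$ is arbitrary and the adversarial outliers $e$ may occupy a constant fraction of the coordinates. If $k$ is a small power of $d$, both results extend to latent vectors chosen with knowledge of the weights.
\end{abstract}

\section{Introduction}

A layer of rectified linear units sends a latent vector $c\in\R^k$ to the signal
\begin{equation}\label{eq:model}
y=\relu(Ac+b)\in\R^d,
\end{equation}
where $\relu(x)=\max(x,0)$ acts on each coordinate. When this is the last layer of a deep generator, $c$ is the output of all the earlier layers. Its distribution may be clustered, may lie on a curved set, or may vary on many different scales. We would therefore like to assume nothing about it. Mazumdar and Rawat \cite{MR18} took this view and asked two questions.
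\begin{enumerate}
\item \textbf{Representation learning.} Can the latent vectors and the weights be found from signals $y_1,\dots,y_n$ alone?
\item \textbf{Robust recovery.} Can a signal be restored from $v=y+e+w$, where $e$ is sparse but unbounded and $w$ is small?
\end{enumerate}
Their motivation was associative memory, in which a system studies a data set and afterwards repairs corrupted signals from the same source. Such memories have been built for sources described by linear constraints \cite{KSSV14,MR15,MR17}. The two results of \cite{MR18} do not combine into a memory for \eqref{eq:model}. The first bounds the error of a likelihood maximizer by $O(\sqrt d)$ in Frobenius norm, and it is not clear how to compute that maximizer \cite{LWHQB24}. The second requires the true matrix $A$ and oblivious outliers, and leaves adversarial outliers as an open problem.

Later work on the first question restricts the latent vectors. Wu, Dimakis and Sanghavi \cite{WDS19} learn a layer with nonnegative bias when $c$ is standard Gaussian. The question can also be read as completing a low-rank matrix from its positive entries, for which there are practical algorithms \cite{Saul22,SAVPG23}. For positive semidefinite matrices, Liu et al.\ \cite{LWHQB24} prove uniqueness and local strong convexity under conditions that they verify for Gaussian factors of logarithmic rank. For arbitrary latent vectors and Gaussian weights, the best efficient method that we know applies the estimator of \cite{WDS19} to the transposed data. It finds inner products of latent vectors to accuracy about $d^{-1/2}$. Kelner et al.\ \cite{KLLST23} complete most of an arbitrary low-rank matrix to high precision, but from entries sampled independently of their values. Hazan et al.\ \cite{HKKMS23} allow general sampling distributions, at a cost polynomial in the inverse accuracy.

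On the second question, ReLU generators have been inverted \cite{LJDD19} and used to detect outliers \cite{YLWWX18}, in the spirit of linear decoding \cite{CT05}. These works are given the generator. Learning it first is not an option in general, since learning the output distribution of a network with one hidden layer is already hard for statistical query algorithms \cite{CLL22}. We show that one can learn to \emph{decode} a generator without learning its hidden layers. It is enough that its last layer is random and slightly wider than the one before.

\medskip
\noindent\textbf{Main result for representation learning.} Let $k+1\le d^{1-\gamma}$ and let $c_1,\dots,c_n$ be any vectors. In polynomial time we partition them into $d^{O(1)}$ groups, with an exponent that does not depend on $n$. We recover each group up to a well-conditioned linear map, with relative error $\exp(-d^{\gamma/2})$ (Theorem~\ref{thm:learn}). Some partition is unavoidable at this accuracy. For bounded latent vectors in general position and a standard Gaussian bias, the groups can be merged, and we also recover the weights (Corollary~\ref{cor:global}).

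The difficulty is that the observed entries are selected by their own values, and their pattern is as irregular as the latent vectors. We first cut the data into groups that are either confined to a small cap or nearly orthogonal around some center. Decompositions of this kind come from data-dependent hashing \cite{AR15}. On a cap, enough neurons act linearly. On a group of the second kind we put \emph{signed} weights on the positive entries, and under these weights the pattern behaves like independent sampling. The weights are built by moment matching with Legendre polynomials, a device used for lower bounds in \cite{DKS17}; nonnegative reweighting was used for semi-random completion in \cite{CG18}. Our algorithm never computes the weights. Their existence certifies that a convex program halves the error. The surrounding iteration follows \cite{KLLST23} in using fresh observations, discarding heavy columns, and pairing an operator norm bound with a nuclear norm bound. Coherent columns are removed as in \cite{DV04}.

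\medskip
\noindent\textbf{Main result for noisy recovery.} For every latent distribution, $d^{O(1)}/\delta$ examples yield a memory of size $d^{O(1)}$. On a $1-\delta$ fraction of fresh signals it corrects every pattern of $\eta d$ outliers, where $\eta>0$ is an absolute constant. It amplifies dense noise by only a constant factor (Theorem~\ref{thm:recover}). The examples need not determine $A$, even approximately, so the decoder works with the convex set of all linear checks that the examples satisfy. When $k$ is a small power of $d$, almost every layer works for all latent distributions at once (Theorem~\ref{thm:uniform}). In that range the hidden layers may be trained against the last one.

These are polynomial-time guarantees and we make no claim of practicality. The exponents are very large functions of $\gamma$, the constant $\eta$ is small, and the training examples must be free of noise.

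\medskip
\noindent\textbf{Organization.} Section~\ref{sec:tools} fixes the notation, tools and model. Section~\ref{sec:learn} treats representation learning and Section~\ref{sec:recover} treats recovery. The appendices contain the remaining proofs.

\section{Notations and Technical Tools}\label{sec:tools}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. We put $x_+=\relu(x)$ and $\bar c=c/\|c\|$. For a weight matrix $G$, the matrix $G_S$ consists of the rows in $S$. For a latent matrix $C$, the matrix $C_J$ consists of the columns in $J$. The projections onto a subspace $F$ and its orthogonal complement are $P_F$ and $P_F^\perp$. Logarithms are natural.

Throughout, $\gamma\in(0,1)$ is fixed and $d$ is sufficiently large in terms of $\gamma$. Set
\begin{gather*}
\zeta=\gamma/400,\qquad \alpha=e^{-50/\zeta},\qquad \eps=\exp(-d^{\gamma/2}),\qquad m=\lceil d^{1-3\gamma/4}\rceil,\\
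t=\lceil\zeta\log d\rceil,\qquad L=\sqrt t,\qquad \kappa=\lceil d^{6\zeta}\rceil .
\end{gather*}
For $k\le d^{1-\gamma}$ and $n\le\exp(d^\zeta)$, these choices give
\begin{equation}\label{eq:par}
\kappa=o(m),\qquad m\kappa^4=o(d),\qquad \kappa^5\sqrt{k/m}=o(1),\qquad \alpha^t\le d^{-50},\qquad nd=\eps^{-o(1)}.
\end{equation}
An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $\exp(-d^{3\zeta})$.

\subsection{Uniform bounds for random rows}
Halfspaces may be affine, and open or closed. We use the following case of the Vapnik--Chervonenkis inequality.

\begin{proposition}[{\cite[Chapters 12 and 13]{DGL96}}]\label{prop:vc}
Draw $q$ independent points from a distribution on $\R^k$. With probability at least $1-8(q+1)^{p(k+1)}e^{-qs^2/32}$, the fraction of points in every intersection of at most $p$ halfspaces is within $s$ of its probability.
\end{proposition}

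Call a $q\times k$ matrix $G$ with rows $g_i$ \emph{regular} if $\|G\|\le2\sqrt q$ and the fraction of rows in every intersection of two halfspaces is within $1/100$ of its standard Gaussian measure. A standard Gaussian matrix with $m\le q\le d$ rows is regular w.o.p. This follows from Proposition~\ref{prop:vc} and the bound $\pr(\|G\|>\sqrt q+\sqrt k+s)\le e^{-s^2/2}$ \cite{Ver18}. A standard Gaussian $g$ has $\pr(|g|<1/20)<0.04$, $\pr(g\ge1/2)>0.3$ and $\pr(g>1)<0.16$. Hence a regular matrix has two properties.
\begin{itemize}
\item[(P1)] If $|S|\ge q/10$ and $h\in\R^k$, then at least $q/20$ indices $i\in S$ satisfy $|\ip{g_i}{h}|\ge\|h\|/20$. In particular, $\|G_Sh\|\ge\sqrt q\,\|h\|/90$.
\item[(P2)] If $c\ne0$, then at least $q/4$ rows satisfy $\ip{g_i}{c}\ge\|c\|/2$, and at most $0.17q$ satisfy $\ip{g_i}{c}>\|c\|$. In particular, $\|c\|/4\le\|\relu(Gc)\|/\sqrt q\le2\|c\|$.
\end{itemize}

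\subsection{System Model}
The entries of $A$ are independent $N(0,1)$ variables. The bias $b\sim N(0,\sigma^2I)$ is independent of $A$ and is shared by all signals. The value $\sigma\ge0$ is arbitrary. None of $A$, $b$, $\sigma$ is known. Appending a Gaussian column to $A$ and the coordinate $\sigma$ to every latent vector removes the bias. We do this once and for all, and rename $k+1$ as $k$. From now on
\[
y=\relu(Ac),\qquad A\in\R^{d\times k}\text{ is standard Gaussian with rows }a_i,\qquad k\le d^{1-\gamma}.
\]

\noindent\textbf{Model for learning representations.} A matrix $C$ with columns $c_1,\dots,c_n$ is fixed independently of $A$. We observe $Y=\relu(AC)$, with columns $y_j$. By (P2), zero columns of $C$ can be recognized, so we assume that there are none.

\medskip
\noindent\textbf{Model for recovery.} The $c_j$ are independent samples from an unknown distribution $\Dc$, which is fixed independently of $A$. The learner turns $Y$ into a \emph{memory}. The decoder receives only the memory and $v=\relu(Ac)+e+w$ for a fresh $c\sim\Dc$. The vectors $e$ and $w$ may depend on $A$, on $c$ and on the memory.

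We count arithmetic operations on real numbers. As usual, we treat singular value decompositions and semidefinite programs as exactly solvable in polynomial time. Our programs have bounded feasible sets, and the estimates leave room for relative errors $e^{-d}$ in their solutions.

\section{Representation learning with arbitrary latent vectors}\label{sec:learn}

Say that vectors $x_j\in\R^{k_J}$, $j\in J$, \emph{represent} a set $J$ of columns if there is a matrix $T_J\in\R^{k\times k_J}$ such that
\begin{equation}\label{eq:rep}
\tfrac14\|x\|\le\|T_Jx\|\le100\|x\|\quad\text{for all }x,\qquad \|c_j-T_Jx_j\|\le\eps\|c_j\|\quad\text{for all }j\in J.
\end{equation}

\begin{theorem}\label{thm:learn}
There are a constant $K=K(\gamma)$ and an algorithm running in time polynomial in $d$ and $n$ with the following property. Let $C\in\R^{k\times n}$ be arbitrary, with $n\le\exp(d^\zeta)$. With probability at least $1-\exp(-d^{2\zeta})$ over $A$, the algorithm, given $Y=\relu(AC)$, outputs a partition of the columns into at most $d^K$ groups and a representation of each group.
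\end{theorem}

One group does not suffice in general. Take $k=1$ and $C=(1,-1-s)$. The Kullback--Leibler divergence between the laws of $Y$ for $s$ and for $0$ is $O(ds^2)$. So a value $s=o(d^{-1/2})$ cannot be detected, whereas a common representation would determine $s$ to within $O(\eps)$.

\subsection{Learning one group at a time}\label{sec:groups}

A \emph{batch} is a set of $m$ rows of $A$. One batch $G$ reveals the coarse geometry of the data. Dividing column $j$ by the observed number $\|\relu(Gc_j)\|/\sqrt m$, we may assume by (P2) that
\begin{equation}\label{eq:norm}
1/2\le\|c_j\|\le4 .
\end{equation}
A Gaussian row is positive on exactly one of $c_j,c_l$ with probability $\arccos\ip{\bar c_j}{\bar c_l}/\pi$, a fact also used in \cite{WDS19}. By Hoeffding's inequality, w.o.p.\ the batch gives estimates of all $\ip{\bar c_j}{\bar c_l}$ with error at most $1/\log d$.

Call a set $J$ \emph{tight} if $\|\bar c_j-\bar c_l\|\le2\alpha$ for all $j,l\in J$. Call it \emph{spread} if there are $\mu\in\R^k$, $\ell\in(0,1]$ and unit vectors $u_j$ with
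\[
\bar c_j=\mu+\ell_ju_j,\qquad \ell/2\le\ell_j\le\ell\qquad(j\in J),
\]
such that $|\ip{u_j}{u_l}|\le\alpha$ for all but a $d^{-50}$ fraction of the pairs $(j,l)\in J^2$.

\begin{lemma}\label{lem:split}
Given these estimates and a nonempty set $I$ of columns, one can find in polynomial time a set $J\subseteq I$ with $|J|\ge d^{-K_1}|I|$ and label it correctly as tight or as spread. Here $K_1$ depends only on $\gamma$.
\end{lemma}

A \emph{sketch} of $J$ is a matrix $Z$ such that $\|Z-\Gamma C_J\|_F\le\eps^3$ for some matrix $\Gamma$ satisfying $\|h\|/100\le\|\Gamma h\|\le3\|h\|$ for all $h\in\R^k$.

\begin{lemma}\label{lem:tight}
Let $J_0$ be a fixed tight set satisfying \eqref{eq:norm}. From the outputs of $\lceil5d^{\gamma/2}\rceil$ fresh batches one can compute in polynomial time, w.o.p., a set $J\subseteq J_0$ with $|J|\ge|J_0|/2$ and a sketch of $J$.
\end{lemma}

\begin{lemma}\label{lem:spread}
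Lemma~\ref{lem:tight} also holds for spread sets.
\end{lemma}

Lemmas~\ref{lem:split} and~\ref{lem:tight} are proved in Appendix~\ref{app:learn}. Lemma~\ref{lem:spread} is the main step, and it rests on the signed weights in the next lemma. Fix a spread set $J_0$ and put $N=|J_0|$. Call $a\in\R^k$ \emph{busy} if $\ip{a}{c_j}>0$ for at least $N/4$ indices $j\in J_0$. Whether a row of $A$ is busy can be read from $Y$.

\begin{lemma}\label{lem:mask}
There is a function $\chi:\R\to\R$ that vanishes outside $(L,2L]$, satisfies $|\chi|\le\kappa-1$, and has the following properties. Let $a$ be standard Gaussian and put $\omega_j(a)=\chi(\ip{a}{u_j})-1$.
\begin{itemize}
\item[(a)] $N^{-2}\sum_{j,l\in J_0}|\E\,\omega_j(a)\omega_l(a)|\le d^{-49}$.
\item[(b)] The probability that $a$ is busy and some $j\in J_0$ has both $\chi(\ip{a}{u_j})\neq0$ and $\ip{a}{c_j}\le0$ is at most $d^{-10}$.
\item[(c)] For each $j\in J_0$, the probability that $a$ is busy and $\ip{a}{c_j}>0$ is at least $1/5$.
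\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathsf P_s$ be the Legendre polynomials, let $g\sim N(0,1)$, and write $\tilde z=(2z-3L)/L$. For $z\in(L,2L]$ define
\begin{equation}\label{eq:chi}
\chi(z)=\frac{\sqrt{2\pi}\,e^{z^2/2}}{L}\sum_{s=0}^t(2s+1)\,\mathsf P_s(\tilde z)\,\E\,\mathsf P_s(\tilde g).
\end{equation}
By orthogonality, $\E\,\chi(g)\mathsf P_s(\tilde g)=\E\,\mathsf P_s(\tilde g)$ for $s\le t$. Thus $\chi-1$ is orthogonal, in Gaussian space, to all polynomials of degree at most $t$. We have $|\mathsf P_s|\le1$ on $[-1,1]$ and $|\mathsf P_s(x)|\le(2|x|)^s$ elsewhere. Since $(\E|g|^t)^{1/t}\le L$, this gives $|\E\,\mathsf P_s(\tilde g)|\le\E(6+4|g|/L)^t\le10^t$. Therefore
\[
|\chi|\le\sqrt{2\pi}\,(t+1)^2(10e^2)^t\le e^{5t}\le\kappa-1 .
\]

(a) The Hermite expansion of $\chi-1$ starts above degree $t$, so $|\E\,\omega_j\omega_l|\le\kappa^2|\ip{u_j}{u_l}|^{t}$. The average is at most $\kappa^2(\alpha^t+d^{-50})=o(d^{-49})$.

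(b) Let $f(a)$ be the fraction of $j\in J_0$ with $\ip{a}{u_j}>L/2$. Let $p=\lceil200/\zeta\rceil$, so that $\alpha p\le1$. Then $\E f^p$ is the average, over $(j_1,\dots,j_p)\in J_0^p$, of the probability that $\ip{a}{u_{j_s}}>L/2$ for all $s$. All but a $p^2d^{-50}$ fraction of these tuples have $\|\sum_su_{j_s}\|^2\le2p$. For such a tuple the probability is at most $e^{-pL^2/16}\le d^{-12}$. Hence
\[
\pr(f\ge1/4)\le4^p(p^2d^{-50}+d^{-12})=o(d^{-10}).
\]
Suppose that $a$ is busy and $f(a)<1/4$. Then some $l$ has $\ip{a}{c_l}>0$ and $\ip{a}{u_l}\le L/2$, which forces $\ip{a}{\mu}>-\ell L/2$. So $\ip{a}{u_j}>L$ implies $\ip{a}{\bar c_j}>-\ell L/2+\ell_jL\ge0$.

(c) Let $f_0(a)$ be the fraction of $j$ with $\ip{a}{u_j}>0$. Then $\E(f_0-1/2)^2$ is the average of $\arcsin\ip{u_j}{u_l}/(2\pi)$, which is at most $\alpha/2$. So $\pr(f_0<1/4)\le8\alpha$. From $\|\bar c_j-\mu\|\le1$ we get $\ip{\mu}{c_j}\ge0$. Hence the event $\{\ip{a}{\mu}\ge0,\ \ip{a}{c_j}>0\}$ has probability at least $1/4$. On this event $a$ is busy whenever $f_0\ge1/4$, and $1/4-8\alpha>1/5$.
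\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
We maintain a set $J\subseteq J_0$, a subspace $F\subseteq\R^J$ of dimension at most $k$, and a number $\rho>0$. Let $\Phi$ be a matrix whose columns are an orthonormal basis of $F$, and let $\phi_j$ be its rows. The invariant is
\begin{equation}\label{eq:inv}
\|\phi_j\|^2\le d^4/N\quad(j\in J),\qquad\qquad \|R\|_F\le\rho,\quad\text{where }R=C_JP_F^\perp .
\end{equation}
It holds initially with $J=J_0$, $F=\{0\}$ and $\rho=4\sqrt N$. While $\rho>\eps^3$, we run the following round, which halves $\rho$.

\medskip
\noindent\textbf{One round.} Take a fresh batch $G$ with rows $g_i$. Let $M=GC_J$, and let $\Omega_i=\{j\in J:M_{ij}>0\}$ be the observed part of row $i$.
\begin{enumerate}
\item Let $S$ be the set of busy rows $i$ such that $\|f\|^2\le2\kappa\sum_{j\in\Omega_i}f_j^2$ for all $f\in F$. For $i\in S$, let $X_i\in F$ be the least squares fit to row $i$ of $M$ on $\Omega_i$. Let $X$ have rows $X_i$, and put $E=M_S-X$. The entries $E_{ij}$ with $j\in\Omega_i$ are known.
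\item Let $S_j=\{i\in S:j\in\Omega_i\}$ and $J'=\{j\in J:\sum_{i\in S_j}E_{ij}^2\le d^4\rho^2/N\}$. In the next two steps, restrict all matrices to the columns in $J'$.
\item Let $\widehat E$ minimize $\|\widehat E\|_F$ subject to $\widehat E_{ij}=E_{ij}$ for $j\in\Omega_i$ and $\|\widehat E\|_*\le\Lambda:=2\sqrt{km}\,\kappa^2\rho$.
\item Let $Z$, with columns $z_j$, be a best approximation of $X+\widehat E$ of rank at most $k$. Put $\rho'=\sqrt m\rho/1000$ and $\lambda=\rho'^2/k$. While some column has $z_j^T(ZZ^T+\lambda I)^{-1}z_j>d^4/(2N)$, delete it from $Z$. The new $J$ is the set of surviving columns. The new $F$ is spanned by the right singular vectors of the final $Z$ with singular value at least $\sqrt\lambda$.
\end{enumerate}
We show that w.o.p.\ the round loses at most $3N/d^2$ columns and restores \eqref{eq:inv} with $\rho/2$. Condition on the past, so that $J$, $F$ and $R$ are fixed. Let $r_j$ be the columns of $R$, and define
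\[
J^*=\{j\in J:\|r_j\|\le d^3\rho/\sqrt N\},\qquad q_j=(\phi_j,\,r_j/\rho).
\]
These do not depend on $G$, and $\|q_j\|^2\le2d^6/N$ on $J^*$.

\medskip
\noindent\textbf{Few rows are exceptional.} Call row $i$ \emph{bad} if the event in Lemma~\ref{lem:mask}(b) occurs for $g_i$, or if $\|\sum_{j\in J}\omega_j(g_i)\phi_j\phi_j^T\|>1/2$. Call a pair $i\ne i'$ \emph{bad} if $\|\sum_{j\in J^*}\omega_j(g_i)\omega_j(g_{i'})q_jq_j^T\|>d^{-2}$. By Lemma~\ref{lem:mask}(a), the expected squared Frobenius norms of these two matrices are
\[
\sum_{j,l\in J}(\E\,\omega_j\omega_l)\ip{\phi_j}{\phi_l}^2\le d^{-41}
\qquad\text{and}\qquad
\sum_{j,l\in J^*}(\E\,\omega_j\omega_l)^2\ip{q_j}{q_l}^2\le4\kappa^2d^{-37}.
\]
So each row and each pair is bad with probability at most $2d^{-10}$. Distinct rows are independent, and so are disjoint pairs. The probability that there are $\kappa$ bad rows or $\kappa$ disjoint bad pairs is therefore at most $2(2m^2d^{-10})^\kappa$. Let $B$ consist of the bad rows together with the rows of a maximal family of disjoint bad pairs. Then no bad row or pair lies entirely outside $B$, and $|B|\le3\kappa$ w.o.p.

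Three more events hold w.o.p. The batch $G$ is regular. By Gaussian concentration,
\begin{equation}\label{eq:rowbound}
\|g_i^TR\|\le\kappa\rho\qquad\text{for all }i .
\end{equation}
By Lemma~\ref{lem:mask}(c) and Hoeffding's inequality, every column is positive on at least $m/6$ busy rows. The rest of the analysis is deterministic.

If $i\notin B$ is busy, then $\chi(\ip{g_i}{u_j})=0$ for $j\notin\Omega_i$. So every $f\in F$ satisfies
\[
\kappa\sum_{j\in\Omega_i}f_j^2\ \ge\ \sum_{j\in J}\chi(\ip{g_i}{u_j})f_j^2\ =\ \|f\|^2+\sum_{j\in J}\omega_j(g_i)f_j^2\ \ge\ \|f\|^2/2 ,
\]
and hence $i\in S$. It follows that $|S_j|\ge m/6-3\kappa\ge m/10$ for every $j$.

\medskip
\noindent\textbf{Steps 1 and 2.} Row $i$ of $M$ is $g_i^TR$ plus a vector of $F$. Hence row $i$ of $E$ is $E_i=g_i^TR-(\Phi\xi_i)^T$, where $\Phi\xi_i$ is the least squares fit to $g_i^TR$ on $\Omega_i$. The definition of $S$ gives $\|\xi_i\|^2\le2\kappa\|g_i^TR\|^2$. With \eqref{eq:rowbound},
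\begin{equation}\label{eq:E}
\|\xi_i\|\le\kappa^2\rho,\qquad\|E_i\|\le\kappa^2\rho .
\end{equation}
In particular $\|E\|_F^2\le d\rho^2$, so step 2 removes at most $N/d^3$ columns. For $j\in J'$, use (P1) and the identity $\ip{g_i}{r_j}=E_{ij}+\ip{\phi_j}{\xi_i}$ to get
\[
\frac{\sqrt m}{90}\|r_j\|\le\|G_{S_j}r_j\|\le\frac{d^2\rho}{\sqrt N}+\sqrt m\,\frac{d^2\kappa^2\rho}{\sqrt N}.
\]
Since $180\kappa^2\le d$, we conclude that $J'\subseteq J^*$.

\medskip
\noindent\textbf{Step 3.} Define a matrix $\Delta$ on $S\times J^*$ by
\[
\Delta_{ij}=\omega_j(g_i)E_{ij}\quad(i\notin B),\qquad\qquad\Delta_{ij}=-E_{ij}\quad(i\in B).
\]
Then $E+\Delta$ vanishes on all unobserved entries. We next bound $\|\Delta\|$. We have $E_{ij}=\ip{p_i}{q_j}$ with $p_i=(-\xi_i,\rho g_i)$, and $\|p_i\|^2\le(\kappa^4+4m)\rho^2\le d\rho^2$. For distinct $i,i'\in S\setminus B$,
\[
|\ip{\Delta_i}{\Delta_{i'}}|=\Big|p_i^T\Big(\sum_{j\in J^*}\omega_j(g_i)\omega_j(g_{i'})q_jq_j^T\Big)p_{i'}\Big|\le\rho^2/d ,
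\]
while $\|\Delta_i\|\le\kappa^3\rho$. So the rows outside $B$ form a matrix of norm at most $2\kappa^3\rho$. The rows in $B$ contribute at most $\sqrt{3\kappa}\,\kappa^2\rho$. Thus $\|\Delta\|\le3\kappa^3\rho$, and this remains true after restriction to $J'$.

The matrix $E$ has rank at most $2k$, so by \eqref{eq:E} it is feasible in step 3. The difference $H=\widehat E-E$ vanishes on the observed entries, which gives $\ip{E+\Delta}{H}=0$. From $\|E+H\|_F\le\|E\|_F$ we obtain
\[
\|H\|_F^2\le-2\ip{E}{H}=2\ip{\Delta}{H}\le2\|\Delta\|\cdot2\Lambda\le24\kappa^5\sqrt{km}\,\rho^2\le\rho'^2 ,
\]
where the last inequality is from \eqref{eq:par}.

\medskip
\noindent\textbf{Step 4.} Since $M_S$ has rank at most $k$, we get
\begin{equation}\label{eq:Z}
\|Z-G_SC_{J'}\|_F\le2\rho' ,
\end{equation}
and deleting columns preserves this bound. Each deletion multiplies $\det(I+ZZ^T/\lambda)$ by at most $\exp(-d^4/(2N))$. This determinant is always at least $1$. Initially it is at most $e^{kd}$, because $\|Z\|\le8\sqrt{mN}+2\rho'$ and $\rho>\eps^3$. So at most $2N/d^2$ columns are deleted.

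Now let $J,F,\phi_j$ denote the new objects. Expanding in the singular vectors of $Z$ gives $\|\phi_j\|^2\le2z_j^T(ZZ^T+\lambda I)^{-1}z_j\le d^4/N$. Also $\|ZP_F^\perp\|_F\le\sqrt{k\lambda}=\rho'$. By (P1) and \eqref{eq:Z},
\[
\|C_JP_F^\perp\|_F\le\frac{90}{\sqrt m}\|G_SC_JP_F^\perp\|_F\le\frac{270\rho'}{\sqrt m}\le\rho/2 .
\]
This restores \eqref{eq:inv}.

\medskip
\noindent\textbf{Completing the proof.} There are at most $\lceil\log_2(4\sqrt N/\eps^3)\rceil\le5d^{\gamma/2}$ rounds, and together they lose fewer than $N/2$ columns. The last round starts with $\rho\le2\eps^3$. By \eqref{eq:Z} and (P1), its final matrix $Z/\sqrt m$ is a sketch, with $\Gamma=G_S/\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
First we turn a sketch $Z$ into a representation. Let the columns of $U$ be the left singular vectors of $Z$ with singular value at least $\eps^{3/2}$. Put $x_j=U^Tz_j$ and $T_J=\Gamma^\dagger U$, where $\Gamma^\dagger$ is the pseudoinverse. A unit vector in the range of $U$ equals $Zh$ for some $\|h\|\le\eps^{-3/2}$, so it lies within $\eps^{3/2}$ of the range of $\Gamma$. This gives the first part of \eqref{eq:rep}. For the second part,
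\[
\|c_j-T_Jx_j\|\le100\,\|\Gamma c_j-UU^Tz_j\|\le100(\eps^3+\eps^{3/2})\le\eps\|c_j\| .
\]
The normalization \eqref{eq:norm} is undone by rescaling $x_j$.

The algorithm works in passes. Each pass has its own $1+\lceil5d^{\gamma/2}\rceil$ batches. Let $I$ be the set of columns not yet represented. The first batch normalizes these columns and estimates their inner products. Apply Lemma~\ref{lem:split} repeatedly, removing the set found each time, until at least half of $I$ has been removed. This produces at most $2d^{K_1}$ disjoint sets, all independent of the other batches of the pass. Apply Lemma~\ref{lem:tight} or Lemma~\ref{lem:spread} to each set, using those same batches for all of them, and output the resulting groups.

A pass represents at least a quarter of $I$, so at most $5d^\zeta$ passes are needed. They use $O(d^{\zeta+\gamma/2}m)\le d$ rows and produce at most $d^{K_1+1}$ groups. We have invoked $d^{O(1)}$ events, each of which holds w.o.p.\ given the past. A union bound finishes the proof.
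\end{proof}

\subsection{Recovering the weights}

Suppose that the bias is standard Gaussian and that the original latent vectors lie in the unit ball. After the bias is absorbed, $1\le\|c_j\|\le\sqrt2$ and $\ip{c_j}{c_l}\ge0$ for all $j,l$. The groups can then be merged, unless an inverse polynomial fraction of the data lies in an exponentially thin slab.

\begin{corollary}\label{cor:global}
In this setting, let $n\le\exp(d^\zeta)$ and $n_0=n/d^{K+1}$. Assume that for every unit vector $h$, fewer than $n_0$ columns satisfy $|\ip{h}{c_j}|\le\eps^{1/4}$. With probability at least $1-\exp(-d^\zeta)$, one can compute in polynomial time vectors $\hat c_j$ and $\hat a_i$ such that
\[
\|c_j-T\hat c_j\|\le\eps^{1/3}\qquad\text{and}\qquad\|T^Ta_i-\hat a_i\|\le\eps^{1/3}
\]
for every column $j$ and every row $i$ of $Y$ with at least $n_0$ positive entries. Here $T$ is a single $k\times k$ matrix with singular values in $[1/4,100]$.
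\end{corollary}

\begin{proof}
Assume that $A$ is regular and that the algorithm of Theorem~\ref{thm:learn} succeeds. Let $J$ be the largest group and $T=T_J$, so that $|J|\ge dn_0$. Any $n_0$ or more columns of $C$ have $k$-th singular value at least $\eps^{1/4}$. By \eqref{eq:rep}, $T$ is therefore square, and any $n_0$ or more of the $x_j$ have $k$-th singular value at least $\eps^{1/4}/200$. Call a row \emph{frequent} if it is positive on at least a tenth of $J$. For such a row, least squares on its positive entries in $J$ finds $T^Ta_i$ with error $(nd)^{O(1)}\eps^{3/4}$.

Fix any column $j$. For each $l\in J$, regularity and $\ip{c_j}{c_l}\ge0$ show that at least $0.24d$ rows are positive at both $j$ and $l$. Average over $l$. The rows that are not frequent contribute at most $0.1d$, so at least $0.14d$ frequent rows are positive at $j$. By (P1), least squares on these rows gives $\hat c_j$ within $(nd)^{O(1)}\eps^{3/4}$ of $T^{-1}c_j$. Finally, regress the positive entries of each row on the $\hat c_j$. For a row with at least $n_0$ positive entries, the error is $(nd)^{O(1)}\eps^{1/2}\le\eps^{1/3}$.
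\end{proof}

\section{Robust recovery with an unknown generator}\label{sec:recover}

We now drop the assumptions of Corollary~\ref{cor:global}. A neuron reveals its weights only on the span of the examples that activate it, so much of $A$ may remain unknown. Decoding is still possible.

\begin{theorem}\label{thm:recover}
There are absolute constants $\eta,C_0>0$, a polynomial-time learner and a polynomial-time decoder with the following property. Let $\Dc$ be any distribution on $\R^k$, let $\exp(-d^{\zeta/2})\le\delta<1$, and let $n=\lceil d^{K+5}/\delta\rceil$. From $n$ examples the learner builds a memory of $d^{O(1)}$ bits. With probability at least $1-\exp(-d^\zeta)$ over $A$ and the examples, the following holds for all $c$ in a set of $\Dc$-measure at least $1-\delta$. Let $y=\relu(Ac)$. For every $e$ with at most $\eta d$ nonzero entries and every $w$, the decoder maps $v=y+e+w$ to a vector $\hat y$ with
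\[
\|\hat y-y\|_1\le C_0\|w\|_1+\sqrt\eps\,\|y\|_1 .
\]
The decoder is not given any bound on $w$.
\end{theorem}

\begin{proof}
Run the algorithm of Theorem~\ref{thm:learn}. Assume that it succeeds and that $A$ is regular. Divide $y_j$, $x_j$ and $c_j$ by $\|y_j\|/\sqrt d$, so that \eqref{eq:norm} holds. Put $\xi=\eps^{3/4}$.

\medskip
\noindent\textbf{The memory.} For each group $J$ and each row $i$, form
\[
H_{J,i}=\sum_{j\in J:\,Y_{ij}>0}\binom{x_j}{-Y_{ij}}\binom{x_j}{-Y_{ij}}^{T}.
\]
Store the matrix $Q_{J,i}$ obtained by rounding the entries of $H_{J,i}^{1/2}$ to multiples of $\eps$. These entries are at most $1/\eps$ in size, so the memory belongs to a fixed family of at most $\exp(d^{K+4})$ possibilities.

A \emph{check} for $J$ is a pair $(P,\tau)$, where $P\in\R^{d\times k_J}$ has rows $p_i$ and $\tau\in[-1,1]^d$, such that
\[
\|P\|\le200\sqrt d\qquad\text{and}\qquad\Big\|Q_{J,i}\binom{p_i}{\tau_i}\Big\|\le\xi\quad\text{for all }i .
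\]
Let $\Kc_J$ be the set of checks. It is convex, and it is closed under multiplying any $(p_i,\tau_i)$ by a number in $[-1,1]$. When $\|P\|\le200\sqrt d$, replacing $Q_{J,i}$ by $H_{J,i}^{1/2}$ changes the second norm by at most $201d^{3/2}\eps\le\xi/2$. By \eqref{eq:rep}, $|\ip{T_J^Ta_i}{x_j}-Y_{ij}|\le8\sqrt d\,\eps$ whenever $Y_{ij}>0$. Since $8\sqrt{nd}\,\eps\le\xi/2$, the true weights give a check:
\begin{equation}\label{eq:true}
(AT_J,\mathbf 1)\in\Kc_J .
\end{equation}

Say that $J$ \emph{covers} $c$ if there is $x^*$ with $\|x^*\|\le5\|c\|$ such that, for $y=\relu(Ac)$ with coordinates $y_i$,
\begin{equation}\label{eq:cover}
|\ip{p_i}{x^*}-\tau_iy_i|\le4\xi\|c\|\qquad\text{for all }(P,\tau)\in\Kc_J\text{ and all }i\text{ with }y_i>0 .
\end{equation}
The memory covers $c$ if $c=0$ or some group covers it. This notion depends only on $A$, $c$ and the memory. Each training vector $c_j$ is covered by its own group, because with $x^*=x_j$ the left side of \eqref{eq:cover} is at most $2\xi$.

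We now use the Occam argument \cite{BEHW87}. Given $A$, a fixed memory that covers less than $1-\delta$ of $\Dc$ covers all the examples with probability at most $e^{-\delta n}$. Take a union bound over the family. Except with probability $e^{-d}$, the learned memory covers at least $1-\delta$ of $\Dc$. It remains to decode every covered $c$.

\medskip
\noindent\textbf{The decoder.} Fix the constants
\[
\psi=\frac1{5000},\qquad\vartheta=\frac{\psi^2}{2000},\qquad\eta=\frac12\Big(\frac{\psi^2}{20000}\Big)^2,\qquad C_1=\frac8{\eta\psi}.
\]
For a group $J$, a point $x\in\R^{k_J}$ and a scale $\rho>0$, define
\[
\Psi_J(x,\rho)=\max_{(P,\tau)\in\Kc_J}\ \frac1{d\rho}\sum_{i=1}^d\min\big\{|\ip{p_i}{x}-\tau_iv_i|,\ (v_i)_+,\ \rho\big\}.
\]
This is nonincreasing in $\rho$. Because the rows of a check can be rescaled, $d\rho\,\Psi_J(x,\rho)$ is the value of the semidefinite program
\begin{equation}\label{eq:sdp}
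\text{maximize }\sum_ir_i\quad\text{subject to}\quad(P,\tau)\in\Kc_J,\quad r_i=\ip{p_i}{x}-\tau_iv_i,\quad0\le r_i\le\min\{(v_i)_+,\rho\}.
\end{equation}

Let $s$ be the $\lceil d/5\rceil$-th largest entry of $v_+$. If $s=0$, output $0$. Otherwise treat each group $J$ as follows. Start at $x=0$ and run through the scales $\rho=20s(4/5)^q$, $q=0,1,\dots$, as long as $\rho\ge\xi s$. At each scale, while $\Psi_J(x,\rho)\ge\psi$, solve \eqref{eq:sdp} and make the perceptron-type update
\begin{equation}\label{eq:step}
x\leftarrow x-\frac{\vartheta\rho}{200}\,g,\qquad\text{where }g=\frac1d\sum_{i:\,r_i\ge\psi\rho/2}p_i .
\end{equation}
Once $\Psi_J(x,\rho)<\psi$, \emph{record} the triple $(J,x,\rho)$ and go to the next scale. If one scale calls for more than $\vartheta^{-2}$ updates, stop working on that group.

For each record define the convex function
\[
D_{J,x}(u)=\min\{\|(Px-u)_+\|_1:(P,\mathbf 1)\in\Kc_J\}.
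\]
Output a minimizer $\hat y$, over $u\ge0$ with $\|u\|_1\le8ds$, of
\begin{equation}\label{eq:final}
\mathcal L(u)=\|u\|_1+2\max_{\text{records }(J,x,\rho)}\big(D_{J,x}(u)-d\rho\big)_+ ,
\end{equation}
where an empty maximum is $0$. This is again a semidefinite program of polynomial size.

\medskip
\noindent\textbf{Large noise.} Put $\beta=\|w\|_1/d+4\xi\|c\|$. Regularity gives $d\|c\|/8\le\|y\|_1\le2d\|c\|$, so it suffices to prove $\|\hat y-y\|_1=O(d\beta)$ with an absolute constant. At least $d/6$ coordinates have $e_i=0$ and $y_i+|w_i|\ge s$. Hence $ds\le6(\|y\|_1+\|w\|_1)$. If $\|c\|\le C_1\beta$, then both $\|y\|_1$ and $\|\hat y\|_1\le8ds$ are $O(d\beta)$, and we are done.

From now on let $\|c\|>C_1\beta$. At most $0.02d$ coordinates have $e_i\ne0$ or $|w_i|>\|c\|/4$. So (P2) gives $\|c\|/4\le s\le5\|c\|/4$. Thus $y$ is feasible in \eqref{eq:final}, and the first scale lies in $[5\|c\|,25\|c\|]$.

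\medskip
\noindent\textbf{Every record is accurate.} We claim that for every group, whether or not it covers $c$,
\begin{equation}\label{eq:sound}
C_1\beta\le\rho\le25\|c\|\ \text{ and }\ \Psi_J(x,\rho)<\psi\quad\Longrightarrow\quad\|T_Jx-c\|\le\rho/10 .
\end{equation}
Suppose that $\|T_Jx-c\|>\rho/10$. By (P2) and (P1), at least $d/20$ rows have $y_i\ge\|c\|/2$ and $|\ip{a_i}{T_Jx-c}|\ge\rho/200$. Use the check \eqref{eq:true}. If $v$ were equal to $y$, each of these rows would contribute at least $\rho/200$ to the sum defining $\Psi_J$. Each term of that sum lies in $[0,\rho]$ and is $1$-Lipschitz in $v_i$. Therefore $\Psi_J(x,\rho)\ge1/4000-\eta-1/C_1>\psi$, which proves \eqref{eq:sound}.

For a record $(J,x,\rho)$, apply \eqref{eq:sound} at the scale $\max\{\rho,C_1\beta\}$, using the monotonicity of $\Psi_J$. Since $Ac\le y$ coordinatewise, \eqref{eq:true} gives $D_{J,x}(y)\le\|A(T_Jx-c)\|_1\le d(\rho+C_1\beta)$. Hence
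\begin{equation}\label{eq:upper}
\mathcal L(\hat y)\le\mathcal L(y)\le\|y\|_1+2C_1d\beta .
\end{equation}

\medskip
\noindent\textbf{A covering group reaches the noise level.} Let $J$ cover $c$ with witness $x^*$. Suppose that $\rho\ge C_1\beta$ and that $h=x-x^*$ has $\|h\|\le\rho$. This holds at the first scale. Consider an update \eqref{eq:step}. Since $\sum_ir_i\ge\psi d\rho$ and $r_i\le\rho$, the set $I=\{i:r_i\ge\psi\rho/2\}$ has at least $\psi d/2$ elements.

Call $i$ \emph{corrupt} if $e_i\ne0$ or $|w_i|>\psi\rho/8$. There are at most $2\eta d$ corrupt indices. If $i\in I$ is not corrupt, then $v_i\ge r_i\ge\psi\rho/2$, so $y_i>0$. By \eqref{eq:cover},
\[
\ip{p_i}{h}=r_i+\tau_iw_i-(\ip{p_i}{x^*}-\tau_iy_i)\ge\psi\rho/2-\psi\rho/8-\beta\ge\psi\rho/4 .
\]
On the corrupt indices we use the Cauchy--Schwarz inequality and $\|P\|\le200\sqrt d$. This yields
\[
\ip{g}{h}\ge(\psi/2-2\eta)\,\psi\rho/4-200\sqrt{2\eta}\,\rho\ge\psi^2\rho/10=200\vartheta\rho .
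\]
Also $\|g\|\le200$. So the update lowers $\|h\|^2$ by at least $\vartheta^2\rho^2$, and a record $(J,x,\rho)$ is made after at most $\vartheta^{-2}$ updates.

Next, $\Psi_J(x^*,\rho)\le\eta+\beta/\rho<\psi$. Indeed, a term with $e_i=0$ is at most $4\xi\|c\|+|w_i|$. This follows from \eqref{eq:cover} if $y_i>0$, and from $(v_i)_+\le|w_i|$ if $y_i=0$. Applying \eqref{eq:sound} to both $x$ and $x^*$ gives
\[
\|x-x^*\|\le4\|T_J(x-x^*)\|\le4\rho/5 ,
\]
which is the hypothesis at the next scale. Since $C_1\beta\ge\xi s$, induction produces a record $(J,x,\rho)$ with $\|x-x^*\|\le\rho\le2C_1\beta$.

\medskip
\noindent\textbf{Completing the proof.} For this record and any $(P,\mathbf 1)\in\Kc_J$, \eqref{eq:cover} gives
\[
\sum_{i:\,y_i>0}|\ip{p_i}{x}-y_i|\le200d\rho+d\beta .
\]
As $\hat y\ge0$, the vector $(y-\hat y)_+$ is supported where $y_i>0$. Hence $D_{J,x}(\hat y)\ge\|(y-\hat y)_+\|_1-O(d\beta)$, and
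\[
\mathcal L(\hat y)\ge\|\hat y\|_1+2\|(y-\hat y)_+\|_1-O(d\beta)=\|y\|_1+\|\hat y-y\|_1-O(d\beta).
\]
Comparing with \eqref{eq:upper} gives $\|\hat y-y\|_1=O(d\beta)$.
\end{proof}

To apply Theorem~\ref{thm:recover} to a deep generator, let $\Dc$ be the law of its last hidden layer. The depth, the hidden weights and activations, and the input distribution play no role, provided that they are independent of the last layer. For a wider last layer this independence can be dropped.

\begin{theorem}\label{thm:uniform}
Let $\gamma=1/2$, $d_0=\lceil d^{1/200}\rceil$ and $k\le d_0^\zeta$. With probability at least $1-\exp(-d_0^\zeta)$, the matrix $A$ is such that the conclusions of Theorems~\ref{thm:learn} and~\ref{thm:recover} hold for every $C$ and every $\Dc$, even if they are chosen with knowledge of $A$. Here $d_0$ replaces $d$ in the definition of $\eps$, in the restrictions $n\le\exp(d^\zeta)$ and $\delta\ge\exp(-d^{\zeta/2})$, and in the failure probabilities. These probabilities now refer to the examples and the learner's random choices.
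\end{theorem}

The proof is in Appendix~\ref{app:recover}.

\begin{thebibliography}{99}\small
\bibitem{AR15} A.~Andoni and I.~Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. \emph{STOC}, 2015.
\bibitem{BEHW87} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth. Occam's razor. \emph{Inform. Process. Lett.}, 1987.
\bibitem{CT05} E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 2005.
\bibitem{CLL22} S.~Chen, J.~Li and Y.~Li. Learning (very) simple generative models is hard. arXiv:2205.16003, 2022.
\bibitem{CG18} Y.~Cheng and R.~Ge. Non-convex matrix completion against a semi-random adversary. \emph{COLT}, 2018.
\bibitem{DGL96} L.~Devroye, L.~Gy\"orfi and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{DKS17} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
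\bibitem{DV04} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. System Sci.}, 2004.
\bibitem{HKKMS23} E.~Hazan, A.~T.~Kalai, V.~Kanade, C.~Mohri and Y.~J.~Sun. Partial matrix completion. arXiv:2208.12063, 2022.
\bibitem{KSSV14} A.~Karbasi, A.~H.~Salavati, A.~Shokrollahi and L.~Varshney. Noise facilitation in associative memories of exponential capacity. \emph{Neural Comput.}, 2014.
\bibitem{KLLST23} J.~Kelner, J.~Li, A.~Liu, A.~Sidford and K.~Tian. Matrix completion in almost-verification time. arXiv:2308.03661, 2023.
\bibitem{LJDD19} Q.~Lei, A.~Jalal, I.~Dhillon and A.~Dimakis. Inverting deep generative models, one layer at a time. arXiv:1906.07437, 2019.
\bibitem{LWHQB24} H.~Liu, P.~Wang, L.~Huang, Q.~Qu and L.~Balzano. Symmetric matrix completion with ReLU sampling. \emph{ICML}, 2024.
\bibitem{MR15} A.~Mazumdar and A.~S.~Rawat. Associative memory via a sparse recovery model. \emph{NIPS}, 2015.
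\bibitem{MR17} A.~Mazumdar and A.~S.~Rawat. Associative memory using dictionary learning and expander decoding. \emph{AAAI}, 2017.
\bibitem{MR18} A.~Mazumdar and A.~S.~Rawat. Representation learning and recovery in the ReLU model. arXiv:1803.04304, 2018.
\bibitem{Saul22} L.~K.~Saul. A nonlinear matrix decomposition for mining the zeros of sparse data. \emph{SIAM J. Math. Data Sci.}, 2022.
\bibitem{SAVPG23} G.~Seraghiti, A.~Awari, A.~Vandaele, M.~Porcelli and N.~Gillis. Accelerated algorithms for nonlinear matrix decomposition with the ReLU function. \emph{MLSP}, 2023.
\bibitem{Tro12} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WDS19} S.~Wu, A.~Dimakis and S.~Sanghavi. Learning distributions generated by one-layer ReLU networks. arXiv:1909.01812, 2019.
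\bibitem{YLWWX18} J.~Yi, A.~D.~Le, T.~Wang, X.~Wu and W.~Xu. Outlier detection using generative models with theoretical performance guarantees. arXiv:1810.11335, 2018.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:groups}}\label{app:learn}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Put $\theta=\alpha/10$. We maintain a set $J$, a center $\mu$ and a radius $\ell$ such that $h_j=\bar c_j-\mu$ has norm at most $\ell$ for all $j\in J$. Start with $J=I$, $\mu=0$ and $\ell=1$. Every step multiplies $\ell^2$ by $1-\theta^2$. As soon as $\ell\le\alpha$, we output $J$ as tight. So the number of steps is bounded in terms of $\gamma$.

The center is stored as a linear combination of the $\bar c_j$. A step at most doubles the $\ell_1$ norm of its coefficients and adds $1$, so this norm is also bounded in terms of $\gamma$. For large $d$ we can therefore compute estimates $\hat h_{jl}$ of $\ip{h_j}{h_l}$ with error at most $\theta\alpha^2/10\le\theta\ell^2/10$. Let $J'=\{j\in J:\hat h_{jj}\ge\ell^2/2\}$. A step follows the first case that applies.
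\begin{enumerate}
\item If $|J'|\le|J|/2$, replace $J$ by $J\setminus J'$. On this set $\|h_j\|^2\le0.6\ell^2\le(1-\theta^2)\ell^2$.
\item Suppose that for some $j\in J'$ and some sign $s$, at least $d^{-50}|J'|/2$ indices $l\in J'$ satisfy $s\hat h_{jl}\ge2\theta\ell^2$. Replace $J$ by the set of these indices, and $\mu$ by $\mu+s\theta h_j$. Each such $l$ has $s\ip{h_j}{h_l}\ge\theta\ell^2$, so
\[
\|h_l-s\theta h_j\|^2\le\ell^2-2\theta^2\ell^2+\theta^2\ell^2=(1-\theta^2)\ell^2 .
\]
\item Otherwise output $J'$ as spread. On $J'$ we have $\|h_j\|^2\ge0.4\ell^2$. All but a $d^{-50}$ fraction of the pairs satisfy $|\ip{h_j}{h_l}|\le2.1\theta\ell^2$. For these pairs, the vectors $u_j=h_j/\|h_j\|$ satisfy $|\ip{u_j}{u_l}|\le6\theta\le\alpha$.
\end{enumerate}
Each case shrinks the set by a factor of at most $2d^{50}$, which gives the size bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
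Assume that $1\in J_0$ and put $N=|J_0|$. A row satisfies the observable condition $\ip{a}{c_1}\ge L$ with probability at least $\pr(g\ge2L)\ge e^{-3t}\ge2d^{-4\zeta}$. So w.o.p.\ at least $m$ of the available rows satisfy it. Let $G$ consist of the first $m$ of them. They are independent samples from the conditional law, under which $\ip{a}{\bar c_1}\ge L/4$ and the component of $a$ orthogonal to $c_1$ is an independent standard Gaussian. We use three consequences.
\begin{itemize}
\item[(i)] For $j\in J_0$, the conditional probability of $\ip{a}{c_j}\le0$ is at most $d^{-10}$. Indeed, $\ip{\bar c_1}{\bar c_j}\ge1/2$, and the component of $\bar c_j$ orthogonal to $c_1$ has norm at most $2\alpha$. So this probability is at most $\exp(-t/(512\alpha^2))\le d^{-11}$.
\item[(ii)] For $h\perp c_1$ and $\lambda\in\R$, the slab $\{a:|\ip{a}{h-\lambda c_1}|<\|h\|/20\}$ has conditional probability at most $0.0399$. By Proposition~\ref{prop:vc}, w.o.p.\ each such slab contains at most $m/20$ rows of $G$.
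\item[(iii)] W.o.p., $\|Gh\|\le2\sqrt m\,\|h\|$ for all $h\perp c_1$.
\end{itemize}
Let $S$ be the set of rows of $G$ that are nonpositive on at most $N/(2m)$ columns of $J_0$. By (i) and Markov's inequality, a row is outside $S$ with probability at most $2md^{-10}$. So $|S|\ge m/2$ w.o.p. Let $J$ be the set of columns of $J_0$ on which all rows of $S$ are positive. Then $|J|\ge N/2$, and $G_SC_J$ is fully observed.

It remains to undo the stretching in the direction of $c_1$. The vector $z=G_Sc_1$ is observed, and $\|z\|\ge L\sqrt{m/2}$. Let $\Pi$ be the projection onto $z^\perp$, and set
\[
\Gamma=\begin{pmatrix}\Pi G_S/\sqrt m\\ z^TG_S/\|z\|^2\end{pmatrix}.
\]
We can compute $Z=\Gamma C_J$ exactly. We have $\Gamma c_1=(0,1)$. For $h\perp c_1$, we have $\Pi G_Sh=G_S(h-\lambda c_1)$ for some $\lambda$. So (ii) and (iii) give $\|h\|/90\le\|\Pi G_Sh\|/\sqrt m\le2\|h\|$, and the last coordinate of $\Gamma h$ is at most $3\|h\|/L$ in size. By \eqref{eq:norm}, $\Gamma$ is thus within $3/L=o(1)$ of a block diagonal map with singular values in $[1/90,2]$. Hence $Z$ is a sketch.
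\end{proof}

\section{Proofs of Section~\ref{sec:recover}}\label{app:recover}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $\nu$ be the uniform distribution on the rows of $A$, and let $p=\lceil200/\zeta\rceil$. By Gaussian concentration and Proposition~\ref{prop:vc}, the following hold with probability at least $1-\exp(-d_0^\zeta)$. The matrix $A$ is regular, all its rows have norm at most $d_0^\zeta$, and
\begin{equation}\label{eq:fool}
\nu\text{ is within }d_0^{-60}\text{ of the Gaussian measure on every intersection of at most }p\text{ halfspaces.}
\end{equation}
Fix such an $A$, and then any $C$. The learner samples $d_0$ rows of $Y$ uniformly with replacement and runs the algorithm of Theorem~\ref{thm:learn} on them, with all parameters defined from $d_0$. The corresponding rows of $A$ are independent samples from $\nu$, however $C$ was chosen. We check every use of Gaussianity in the proof of that theorem.

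\emph{Halfspace probabilities.} The following steps use only probabilities of intersections of at most $p$ halfspaces: the halfspace condition for a regular batch, the estimates of inner products, and parts (b) and (c) of Lemma~\ref{lem:mask}. Each has room for an error $O(d_0^{-60})$. The proof of Lemma~\ref{lem:tight} conditions on a halfspace, whose $\nu$-measure is at least $d_0^{-4\zeta}$. Conditional probabilities of intersections of two halfspaces therefore change by at most $d_0^{-59}$. So (i) and the conclusion of (ii) in that proof remain valid.

\emph{Operator norms.} Integrate tail probabilities up to $d_0^\zeta$ and use \eqref{eq:fool}. This gives $\E_\nu\ip{a}{h}^2\le1+o(1)$ uniformly over unit vectors $h$. The same holds for unit $h\perp c_1$ under the conditional law in Lemma~\ref{lem:tight}. We apply the matrix Chernoff bound \cite{Tro12}: if $m$ independent vectors in $\R^k$ have norm at most $B$ and second moment matrix at most $1.1I$, then the matrix with these rows has norm at most $2\sqrt m$ except with probability $ke^{-\Omega(m/B^2)}$. With $B=d_0^\zeta$, this gives w.o.p.\ the norm condition for a regular batch and fact (iii). The bound \eqref{eq:rowbound} is immediate from $d_0^\zeta\le\kappa$.

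\emph{Lemma~\ref{lem:mask}(a).} By \eqref{eq:chi}, the function $\chi$ has $O(t)$ monotone pieces. So $\chi-1$ is an integral of indicators of half-lines, and of the whole line, against a signed measure of total variation $O(t\kappa)$. By \eqref{eq:fool}, each $\E\,\omega_j\omega_l$ changes by $O(t^2\kappa^2d_0^{-60})$. The bound $d_0^{-49}$ therefore persists.

These are all the uses, so the conclusion of Theorem~\ref{thm:learn} holds. The proof of Theorem~\ref{thm:recover} is then run on all $d$ rows. It uses only that conclusion, the regularity of $A$, the independence of the examples given $A$, and the relations $nd=\eps^{-o(1)}$ and $\log(1/\eps)\le\sqrt d$. All of these still hold.
\end{proof}

\end{document}
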